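# Sharp Limits on Identifiability under State Space Expansion in Analytic World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a new task may have to add variables to its world model. We determine how many previously identified variables can become entangled when the expanded model is re-estimated. We consider real-analytic models of known dimension, with an invertible observation map, positive transition densities and conditionally independent state variables. Suppose that $d$ old variables have sufficient variability of order $r$ and that $q$ variables are added. The worst-case number of old variables lost is exactly $\min(d,2q)$ under the standard condition $r=2$, $\min(d,q)$ for $r=3$, and $\min(d,\lfloor q/(r-1)\rfloor)$ for every $r\ge4$. If the old and added blocks separately have variability of order at least two, identifiability is guaranteed precisely when one of the two orders is at least four. For $r=2$, requiring the representation to remain correct on the source task lowers the worst case to exactly $\min(d,q)$. Analyticity cannot be dropped: for $r=2$ and merely smooth models, two added variables can entangle all $d$ old ones.

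## 1 Introduction

Causal world models are attractive for reinforcement learning because variables learned in one task can be reused in the next. The next task, however, may contain quantities that the first did not, such as a new enemy or a friction coefficient. Yang et al. (2025) address this with CSR, which appends latent variables to a trained model. Their Theorem 3 states that if the old variables are already identified, and the added ones satisfy the usual independence and variability conditions, then the added ones are identifiable too.

The premise "already identified" can be secured to different degrees. If the old variables are known as functions of every target observation, only the added block remains to be learned, and we do not dispute the theorem. But CSR identifies the old variables on the source task and updates all parameters after expansion (their Algorithm 1). We therefore ask how much survives in two scenarios:

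1. *Re-estimation:* the old variables satisfy the condition that identified them in the source task, and the expanded model fits the target task exactly.
2. *Anchored re-estimation:* in addition, the source task is the target task with the added variables held at a baseline, and the representation must remain correct there.

A small example shows what can go wrong. Let two old variables be the success probabilities of two treatments, and let one added variable be the probability of choosing the first treatment. Bayes' rule turns these three numbers into three others. For suitable Beta transition laws, both triples are conditionally independent, and each block has sufficient variability. No trajectory distinguishes the two descriptions, so one added variable has cost two old ones.

Our contributions, for analytic models with invertible observations and conditionally independent states, are as follows:

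- We find the exact worst-case loss for every number of old and added variables and every order $r\ge2$ of variability. The loss per added variable is $2,\,1,\,\tfrac13,\,\tfrac14,\dots$ for $r=2,3,4,5,\dots$
- We show that checking the standard condition on each block is not enough, and we give the exact repair. With the standard condition on the added block, order four on the source task suffices for any number of added variables, and order three does not.
- We show that, under the standard condition, anchoring improves the worst case from $\min(d,2q)$ to $\min(d,q)$ and no further. We also show that both bounds fail for smooth models.

## 2 World Models with an Expanded State Space

In this section, we first describe the model and the variability conditions, and then state the results.

### 2.1 Expanded Models and Their Solutions

The target task has latent state $x_t=(s_t,z_t)$, with old variables $s_t\in\mathbb R^d$ and added variables $z_t\in\mathbb R^q$. It ranges over a product $I$ of $n=d+q$ open intervals. With context $u=(x_{t-1},a_{t-1})$, the model is

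$$
o_t=g(x_t),\qquad p(x_t\mid u)=\prod_{k=1}^n p_k(x_{k,t}\mid u). \tag{1}
$$

Here $o_t$ includes the reward, $g$ is an embedding, and each $p_k(\cdot\mid u)$ is positive. This is the noise-free form to which Yang et al. (2025) reduce their model. We call the model *analytic* if $g$ and all $p_k(\cdot\mid u)$ are real-analytic. No regularity in $u$ is assumed.

**Definition 1** (Solutions and lost variables). A *solution* is an analytic diffeomorphism $y=H(x)$ from $I$ onto a product of open intervals such that $y_1,\dots,y_n$ are independent under every $p(\cdot\mid u)$. It *retains* $x_k$ if $x_k$ is a function of a single $y_j$, and *loses* $x_k$ otherwise. The model is *component-wise identifiable* if no solution loses a variable.

Any analytic model of the form (1), with dimension $n$ and the same transition law of observations, gives the solution $H=\hat g^{-1}\circ g$. Conversely, a solution gives such a model with decoder $g\circ H^{-1}$. That model reproduces the law of trajectories under every policy, so neither likelihood nor prediction error can reject it.

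### 2.2 Characterization of Variability by Its Order

Fix a context $u_0$. Let $V$ be the linear span, modulo constants, of the functions $\log p(\cdot\mid u)-\log p(\cdot\mid u_0)$. Each $f\in V$ has the form $f(x)=\sum_k f_k(x_k)$.

**Definition 2** (Variability of order $r$). A set $O$ of variables has *variability of order $r$* if, at every $x\in I$, the linear map

$$
V\to\mathbb R^{r|O|},\qquad f\mapsto\big(f_k'(x_k),\dots,f_k^{(r)}(x_k)\big)_{k\in O}
$$

is onto.

When the context is the previous state and the dependence on it is smooth, order two is the linear independence condition of Yao et al. (2022) and of Yang et al. (2025, Theorem 1). Indeed, a linear combination of their vectors vanishes identically exactly when the corresponding combination of first and second derivatives annihilates $V$.

Variability of the old block involves only the old mechanisms. It is therefore inherited from the source task whenever the source transition laws of $s_t$ also occur in the target task. We call the old block *autonomous* if its transition law depends only on $s_{t-1}$. The source task is then this same Markov chain, and the expansion does not affect its dynamics.

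### 2.3 Identifiability after Expansion

Theorem 1 gives the exact loss under re-estimation. Theorem 2 and Corollary 1 impose variability on the added block as well. Theorem 3 treats anchoring, and Theorem 4 treats smooth models. Throughout, $d,q\ge1$. The examples are built in Section 3, and the proofs are in Appendix A.

**Theorem 1** (Exact loss under expansion). *For $r\ge2$, let*

$$
\Lambda_r(q)=\begin{cases}2q,& r=2,\\ q,& r=3,\\ \lfloor q/(r-1)\rfloor,& r\ge4.\end{cases}
$$

*In an analytic model whose old block has variability of order $r$, every solution loses at most $\min(d,\Lambda_r(q))$ old variables. For all $d,q,r$, equality holds for some such model and some solution, with an autonomous old block. For $r\in\{2,3\}$, the added block of this model can also have variability of order $r$.*

**Theorem 2** (When blockwise conditions suffice). *Fix $d,q$ and $r,r'\ge2$. Consider the analytic models whose old block has variability of order $r$ and whose added block has variability of order $r'$. All of them are component-wise identifiable if and only if $\max(r,r')\ge4$.*

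**Corollary 1** (Total loss under the standard conditions). *Over analytic models in which each block has variability of order two, the largest number of variables, old or added, lost by a solution is $\min(d+q,3d,3q)$. In particular, every variable can be lost when $q/2\le d\le2q$.*

For the second scenario, suppose that $0$ lies in the interval of each added variable. A solution is *anchored* if $H(s,0)=(s,0)$ for all $s$.

**Theorem 3** (Exact loss with anchoring). *In an analytic model whose old block has variability of order two, an anchored solution loses at most $\min(d,q)$ old variables. For all $d,q$, equality holds for some such model and some anchored solution, with an autonomous old block.*

**Theorem 4** (Smooth models). *Replace "analytic" by $C^\infty$ in the model and in Definition 1. For every $d$, there is a model with $q=2$ and an autonomous old block of variability order two in which an anchored solution loses all $d$ old variables.*

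## 3 A Three-Step Construction of Worst-Case Expansions

We first build small modules, then combine them, and finally turn their parameters into dynamics.

### 3.1 Independence-Preserving Modules

A *module* consists of an exponential family of product densities, with an open parameter set, and one map that sends every member to a product density. For now, the parameter plays the role of the context.

A variable has variability of order $r$ if its log density contains $r$ statistics with freely varying coefficients, and the derivatives of these statistics have a nowhere vanishing Wronskian. We use the systems $\{1,1/s\}$, $\{1,1/s,1/s^2\}$ and $\{1/(s+c_i)\}_i$ with distinct $c_i$. The last Wronskian is a nonzero multiple of a Vandermonde determinant.

**Module I: two old variables, one added.** Let $(w_{ij})$ be a $2\times2$ probability table with law $\mathrm{Dirichlet}(\alpha_{ij})$. Put $s_i=w_{i1}/(w_{i1}+w_{i2})$ and $z=w_{11}+w_{12}$. It is classical that these are independent (see Geiger & Heckerman, 1997), with

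$$
s_i\sim\mathrm{Beta}(\alpha_{i1},\alpha_{i2}),\qquad z\sim\mathrm{Beta}(\alpha_{11}+\alpha_{12},\,\alpha_{21}+\alpha_{22}).
$$

So $\{s_1,s_2\}$ and $\{z\}$ each have variability of order two. The transposed table is also Dirichlet, and its coordinates

$$
y_3=zs_1+(1-z)s_2,\qquad y_1=\frac{zs_1}{y_3},\qquad y_2=\frac{z(1-s_1)}{1-y_3}
$$

are therefore independent. This map is an analytic involution of $(0,1)^3$, and each formula depends on more than one argument. All three variables are lost.

**Module II: one old variable, one added.** This is the discrete KdV map of Croydon & Sasada (2020). For $\lambda\in\mathbb R$ and $\alpha,\beta>0$, take the product law on $(0,\infty)^2$ proportional to

$$
(sz)^{\lambda}\exp\{-\alpha(s+1/z)-\beta(2z+1/s)\}\,\frac{ds\,dz}{sz}.
$$

Each variable has variability of order three. Put $\kappa(w)=(1+w)/(1+2w)$, $y_1=s\,\kappa(sz)$ and $y_2=z/\kappa(sz)$. This diffeomorphism preserves $ds\,dz/(sz)$, and

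$$
sz=y_1y_2,\qquad s+1/z=2y_1+1/y_2,\qquad 2z+1/s=y_2+1/y_1 .
$$

Hence $y_1$ and $y_2$ are independent. Both $s=y_1/\kappa(y_1y_2)$ and $z=y_2\,\kappa(y_1y_2)$ are lost.

**Module III: one old variable of order $r\ge2$, and $r-1$ added.** Fix $0=c_1<\dots<c_r$, and put $\psi_i(s)=(s+c_i)^2/s$ for $s>0$. Let $\alpha\in(0,\infty)^r$ satisfy $\alpha_1<\alpha_2+\dots+\alpha_r$. Give $s$ the law proportional to

$$
\prod_i\psi_i(s)^{-\alpha_i}\,\frac{ds}{s},
$$

which is integrable at both ends. The functions $(\log\psi_i)'=2/(s+c_i)-1/s$ span the same space as the $1/(s+c_i)$. Thus $s$ has variability of order $r$.

Independently, let $w\sim\mathrm{Dirichlet}(\alpha)$. The added variables are the coordinates $z_l=w_l/(w_l+\dots+w_r)$, $l<r$, which are independent Beta variables. Define

$$
\chi_i=\frac{w_i}{\psi_i(s)},\qquad A=\sum_i\chi_i,\qquad D=\sum_ic_i^2\chi_i,\qquad \hat s=\frac{D}{As},\qquad \hat w_i=\chi_i\,\psi_i(\hat s). \tag{2}
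$$

The function $\sum_i\chi_i\psi_i(\sigma)=A\sigma+2\sum_ic_i\chi_i+D/\sigma$ has the same value at $\sigma=s$ and at $\sigma=\hat s$. So $\sum_i\hat w_i=\sum_iw_i$. Since $\chi$ is unchanged, (2) is an analytic involution of the product of $(0,\infty)$ and the open simplex.

The joint law is proportional to $\prod_i\chi_i^{\alpha_i}$ times the measure $\mu=(ds/s)\,dw/\prod_iw_i$. To see that $\mu$ is invariant, extend (2) to all $w\in(0,\infty)^r$. For fixed $\chi$, the map reflects $\log s$, so it preserves

$$
\frac{ds}{s}\prod_i\frac{d\chi_i}{\chi_i}=\frac{ds}{s}\prod_i\frac{dw_i}{w_i}=\frac{dT}{T}\otimes\mu,\qquad T=\sum_iw_i .
$$

It also fixes $T$ and commutes with scaling of $w$. Hence it preserves $\mu$, and with it the joint law for every $\alpha$. In particular, $\hat s,\hat z_1,\dots,\hat z_{r-1}$ are independent.

As $w$ tends to the $i$-th vertex, $\hat s$ tends to $c_i^2/s$. So $\hat s$ depends on both $s$ and $w$. The inverse map has the same formula, and therefore $s$ is lost.

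**Module IV: anchored, one old variable and one added.** This is a signed form of beta–gamma independence (Lukacs, 1955). Take the density proportional to $s^{\alpha-1}e^{-\beta(s+z^2)}$ on $(0,\infty)\times\mathbb R$, with $\alpha,\beta>0$. Then $s$ has variability of order two. The diffeomorphism $y=(s+z^2,\,z/\sqrt s)$ is anchored, and $y$ has density proportional to

$$
y_1^{\alpha-1/2}e^{-\beta y_1}\,(1+y_2^2)^{-\alpha-1/2}.
$$

The variable $s=y_1/(1+y_2^2)$ is lost.

### 3.2 Combining Modules

Take independent copies of modules, with separate parameters, and apply their maps side by side. Fill any remaining old or added positions with independent variables that the map leaves fixed. Each filler can be given any order of variability by using the law of $s$ in Module III, with its own parameters. Since no parameters are shared between copies, a block has variability of order $r$ whenever each of its parts does.

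### 3.3 Turning Parameters into Dynamics

Collect all parameters in $\theta\in\mathbb R^K$, and fix an admissible $\theta^0$. For small $\delta>0$, set

$$
\theta(u)=\theta^0+\delta\,(\tau,\tau^2,\dots,\tau^K),\qquad \tau=\arctan s_{1,t-1}.
$$

This curve affinely spans $\mathbb R^K$, so $V$ is the same as if $\theta$ ranged freely. With any analytic embedding $g$, we obtain a model (1) whose old block is autonomous and whose blocks have the variability computed above. The combined map is a solution.

## 4 Related Work

Component-wise identifiability from first and second derivatives of conditional log densities goes back to Hyvärinen et al. (2019), and Yao et al. (2022) developed the temporal form used here. These theorems need variability of all variables jointly. Blockwise versions are stated by Yao et al. (2022, Corollary 3) and Yang et al. (2025, Theorem 3). Module I, whose parameters may equally be indexed by a domain label, shows that variability of each block does not by itself suffice.

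Several works identify part of a latent state. Kong et al. (2022) allow additional variables whose law does not change. Lachapelle et al. (2024) derive partial disentanglement from sparsity. The closest in motivation is Sun et al. (2024), who observe that a newly arriving distribution can void an earlier guarantee for a variable. Theorem 1 places no restriction on how the added mechanisms vary, and it counts the variables that can actually be lost. We know of no earlier bound on this number in terms of $q$.

Modules I, II and IV use known independence properties; Sasada & Uozumi (2022) survey the two-variable maps. Module III is built on the classical substitution $s\mapsto D/(As)$, and we are not aware of an earlier appearance of the module itself. The upper bounds borrow from web geometry, where a function additive in two coordinate systems is an abelian relation (Pereira & Pirio, 2015). For webs in general position, the bound $m+1$ in Lemma 1 is the classical Castelnuovo–Chern rank bound. Lemma 2 starts from Lie's algebraization of double translation surfaces, and then uses the further requirement that the densities factorize.

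## 5 Conclusions and Future Work

Identification on a source task does not survive every expansion. For analytic models, the worst-case loss is known exactly, and fourth-order variability on the source task is what makes the blockwise guarantee hold under re-estimation.

These are worst-case statements about exact fits. Our examples tie the added mechanisms to the old ones through shared parameters, and we make no claim about which solution a given optimizer or sparsity penalty selects. We leave open the exact anchored loss for $r\ge3$, and whether anchoring together with order-two variability of both blocks forces identifiability.

## A Proofs of the Identifiability Results

**Notation.** Fix an analytic model and a solution $y=H(x)$. Call a point *generic* if every entry of $\partial x/\partial y$ that is not identically zero is nonzero there. Generic points form a dense open set.

Call $C\subseteq\{1,\dots,n\}$ *closed* if there is an index set $C'$ such that, everywhere,

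$$
\operatorname{span}\{dx_k:k\in C\}=\operatorname{span}\{dy_j:j\in C'\}.
$$

It suffices that this holds at one generic point. Intersections of closed sets are closed, so the minimal nonempty closed sets are disjoint. The variable $x_k$ is retained exactly when $\{k\}$ is closed.

A *cluster* is a minimal nonempty closed set of size at least two. The *remainder* consists of the indices that lie in no minimal nonempty closed set. A *group* is a cluster or the remainder. The groups partition the lost variables. For a group $B$, let $d_B$ and $q_B$ count its old and added variables, and put

$$
V_B=\Big\{\sum_{k\in B}f_k(x_k): f\in V\Big\}\quad\text{modulo constants.}
$$

We use the following classical theorem.

**Converse of Abel's theorem** (Lie, Darboux; see Griffiths, 1976, and Pereira & Pirio, 2015, Chapter 4). *Let $N$ germs of holomorphic curves in $\mathbb{CP}^2$ cross a line $\ell_0$ transversally at distinct points. Let $P_i(\ell)$ be their intersections with a nearby line $\ell$. If the germs carry nonzero holomorphic 1-forms $\omega_i$ with $\sum_iP_i^*\omega_i=0$, then they all lie on one algebraic curve of degree $N$.*

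### A.1 The Variability of a Group

**Lemma 1.** *Let $B$ be a group of size $m$. Every $f\in V_B$ is also of the form $\sum_j\hat f_j(y_j)$. Moreover, $\dim V_B\le m+1$ if $B$ is a cluster, and $\dim V_B\le m$ if $B$ is the remainder.*

*Proof.* **Step 1: split the likelihood ratios.** Let $C$ be closed. Both domains are products of intervals, so $y_{C'}$ is a diffeomorphic function of $x_C$. The marginal densities therefore satisfy

$$
\prod_{j\in C'}\hat p_j(y_j\mid u)=\prod_{k\in C}p_k(x_k\mid u)\,\Big|\det\frac{\partial x_C}{\partial y_{C'}}\Big| . \tag{3}
$$

The determinant cancels in likelihood ratios. Thus $\sum_{k\in C}f_k$ is additive in $y_{C'}$ for every $f\in V$. This applies to each minimal closed set and to the full index set. Subtraction gives additivity for the remainder.

**Step 2: bound the first two derivatives.** At a generic point,

$$
\sum_k\lambda_k\,dx_k^{\otimes2}=\sum_j\mu_j\,dy_j^{\otimes2}\quad\Longrightarrow\quad\{k:\lambda_k\ne0\}\text{ is closed}. \tag{4}
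$$

This follows by comparing the images of the two sides, viewed as maps from vectors to covectors.

Suppose that $f\in V_B$ has $df=0$ at a generic point. Its Hessian there is independent of coordinates, so (4) applies with $\lambda_k=f_k''$. The support of $(f_k'')_{k\in B}$ is thus a closed subset of $B$. For the remainder it is empty. For a cluster it is empty or all of $B$, and a linear space of such vectors has dimension at most one. Hence the map

$$
J_x:f\mapsto\big(f_k'(x_k),f_k''(x_k)\big)_{k\in B}
$$

has rank at most $m$ for the remainder and at most $m+1$ for a cluster.

**Step 3: show that two derivatives determine $f$.** If $J_xf=0$ at a generic point, the third derivative of $f$ there is independent of coordinates:

$$
\sum_kf_k'''\,dx_k^{\otimes3}=\sum_j\hat f_j'''\,dy_j^{\otimes3}.
$$

Contract with $\partial/\partial x_k$ for $k\in B$. The left side becomes $f_k'''dx_k^{\otimes2}$, and the right side is diagonal in $y$. Since $\{k\}$ is not closed, (4) gives $f_k'''=0$.

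Let $W\subseteq V_B$ be finite-dimensional, and let $T(x)\subseteq W^*$ be spanned by the components of $J_x$. We have just shown that, at generic points, the derivatives of these spanning vectors lie in $T(x)$. So $T$ is constant on a small ball of generic points where its dimension is maximal. An element of $W$ annihilated by $T$ is constant on that ball, and hence zero in $V_B$ by analyticity. Thus $J_x$ is injective on $W$ for $x$ in the ball. Step 2 now bounds $\dim W$, and so bounds $\dim V_B$. ∎

### A.2 Clusters of Maximal Variability

The next lemma accounts for the change between $r=3$ and $r=4$.

**Lemma 2.** *Let $C$ be a cluster of size $m$ with $\dim V_C=m+1$. Then, for each $k\in C$, the space $\{f_k':f\in V\}$ has dimension at most three.*

*Proof.* We work on the $m$-dimensional space with the two coordinate systems $x_C$ and $y_{C'}$. List these $N=2m$ coordinates as $t_1,\dots,t_N$. Put $\epsilon_i=1$ for the $x$'s and $\epsilon_i=-1$ for the $y$'s. Write $f_i$ for the corresponding summand of $f\in V_C$, and $\rho_i$ for the density of $t_i$ under $u_0$. Suppose, for a contradiction, that $\{f_1'\}$ has dimension at least four.

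**Step 1: derive two identities at critical points.** By the proof of Lemma 1, there is a generic point $x^0$, with coordinates $t_i^0$, at which $J_{x^0}$ is injective on $V_C$. The map $f\mapsto df(x^0)$ then has a kernel of dimension at most one. Since $\dim V_C=m+1$, this map is onto, and its kernel is spanned by a function $h$ with nondegenerate Hessian at $x^0$.

Each $f$ near $h$ has a unique critical point near $x^0$. Its coordinate $t_i(f)$ is the simple zero of $f_i'$ near $t_i^0$. Evaluating any $e\in V_C$ at this point in both coordinate systems gives

$$
\sum_i\epsilon_i\,e_i(t_i(f))=\text{const}. \tag{5}
$$

The two Hessian determinants of $f$ at this point differ by the squared Jacobian determinant. By (3), this gives

$$
\sum_i\epsilon_i\Big[\log|f_i''(t_i(f))|-2\log\rho_i(t_i(f))\Big]=0. \tag{6}
$$

**Step 2: pass to plane curves.** Choose $e,v\in V_C$ such that:

- (i) all $e_i'(t_i^0)$ are nonzero, and the $N$ ratios $v_i'(t_i^0)/e_i'(t_i^0)$ are distinct;
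- (ii) the six quadratic monomials in the functions $e_1',h_1',v_1'$ are linearly independent.

Each condition fails on an algebraic subset of $V_C^2$, so it is enough to satisfy them separately.

For (i), the numbers $e_i'(t_i^0)$ are the values of an arbitrary covector $de(x^0)$ on the coordinate vectors $\partial/\partial t_i$, and likewise for $v$. It therefore suffices that no two of these vectors are parallel. The Hessian of $h$ sends $\partial/\partial t_i$ to a nonzero multiple of $dt_i$. A parallel pair would thus give $dx_k\parallel dy_j$ at a generic point, making $\{k\}$ closed, which is impossible in a cluster.

For (ii), take $e_1'(t_1^0)\ne0$. By our supposition, we can take $v_1'\not\equiv0$ vanishing at $t_1^0$ to some order $\nu\ge3$. Since $h_1'$ has a simple zero there, the six monomials vanish to the distinct orders $0,1,2,\nu,\nu+1,2\nu$.

Now define germs of plane curves by

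$$
\Gamma_i:\quad(\xi,\eta)=\Big(\frac{v_i'(t)}{e_i'(t)},\ \frac{h_i'(t)}{e_i'(t)}\Big),\qquad t\text{ near }t_i^0 .
$$

The function $\eta$ has a simple zero at $t_i^0$, so $\Gamma_i$ is a graph $\xi=\varphi_i(\eta)$. By (i), the germs cross the line $\eta=0$ at distinct points. By (ii), $\Gamma_1$ lies on no line or conic.

For $f=h-av-be$, we have $f_i'=e_i'\cdot(\eta-a\xi-b)$. So $t_i(f)$ corresponds to the point $P_i$ where $\Gamma_i$ meets the line $\ell_{a,b}:\eta=a\xi+b$. Let $\eta_i=\eta_i(a,b)$ be the ordinate of $P_i$. At this point,

$$
f_i''=e_i'\cdot\frac{d\eta}{dt}\cdot\big(1-a\varphi_i'(\eta_i)\big).
$$

Hence (5) and (6) become

$$
\sum_iE_i(\eta_i)=\text{const},\qquad\sum_i\epsilon_i\log\big(1-a\varphi_i'(\eta_i)\big)=\sum_iG_i(\eta_i), \tag{7}
$$

where $E_i$ and $G_i$ are analytic germs of one variable and $E_i'(0)\ne0$. By analyticity, (7) also holds for small complex $a,b$.

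Apply the converse of Abel's theorem with $\omega_i=dE_i$. The Zariski closure $Y$ of the germs is then a curve of degree at most $N$. The line $\eta=0$ is not a component of $Y$ and meets it in $N$ distinct affine points. So $Y$ has degree $N$, and its equation can be taken monic of degree $N$ in $\xi$, with roots $\varphi_i(\eta)$ for small $\eta$. Each irreducible component contains as many germs as its degree.

The component $X$ containing $\Gamma_1$ has degree at least three. It therefore contains two germs $\Gamma_i,\Gamma_j$, $i\neq j$, with $\epsilon_i=\epsilon_j$.

**Step 3: continue the second identity.** Let $Z\subset\mathbb C$ be the finite zero set of the discriminant of $Y$ with respect to $\xi$. Note that $0\notin Z$. Along every path from $0$ in $\mathbb C\setminus Z$, the roots $\varphi_l$ continue analytically and remain distinct.

We claim that the $G_l$ also continue along these paths. Since $\eta_l=b+a\varphi_l(\eta_l)$, Lagrange's inversion formula gives, for $\nu\ge1$,

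$$
\partial_a^\nu\Big|_{a=0}\sum_lG_l(\eta_l)=\partial_b^{\nu-1}M_\nu(b),\qquad M_\nu=\sum_lG_l'\,\varphi_l^{\,\nu}.
$$

By (7), the left side is a polynomial in the $\varphi_l(b)$ and their derivatives. So each $M_\nu$ continues along the path, by integration. Setting $a=0$ in (7) also gives $M_0=0$. The equations for $\nu=0,\dots,N-1$ form an invertible Vandermonde system for the $G_l'$, which proves the claim.

Call $\ell_{a,b}$ *good* if it meets $Y$ in $N$ distinct affine points, none with ordinate in $Z$. This is a Zariski-open condition, and $\ell_{0,0}$ is good. A good line meets $Y$ transversally, so all factors $1-a\varphi_l'(\eta_l)$ are nonzero. The second identity in (7) therefore continues along every path of good lines starting at $\ell_{0,0}$.

**Step 4: bring two points of equal sign together.** Choose $P_*\in X$ whose tangent is a line $\ell_{a,b}$ that meets $Y$ doubly at $P_*$ and simply at $N-2$ other affine points, all $N-1$ points having ordinates outside $Z$. Only finitely many points of $X$ fail this requirement. Indeed, an irreducible complex plane curve other than a line has finitely many singular points, flexes and bitangents, finitely many tangents through a given point, and finitely many tangents in common with a different irreducible curve.

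The pairs of distinct points of $X$ that span a good line form a nonempty Zariski-open subset of the irreducible variety $X\times X$. This subset is path-connected. Moving through good lines, we can thus take $(P_i,P_j)$ to $(P_*,Q)$ with $Q$ close to $P_*$, and then let $Q\to P_*$.

In this limit every $\eta_l$ converges to a point outside $Z$, so the right side of the second identity in (7) stays bounded. The terms on its left side with $l\notin\{i,j\}$ also stay bounded, by transversality. For $l\in\{i,j\}$, tangency gives $1-a\varphi_l'(\eta_l)\to0$. Since $\epsilon_i=\epsilon_j$, the real part of the left side diverges. This is a contradiction. ∎

### A.3 Proof of Theorem 1

*Proof.* **Step 1: prove the upper bound.** For each group $B$, variability of the old block gives $r\,d_B\le\dim V_B$. By Lemma 1, there are two cases.

If $\dim V_B\le d_B+q_B$, then

$$
(r-1)\,d_B\le q_B. \tag{8}
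$$

Otherwise, $B$ is a cluster with $\dim V_B=d_B+q_B+1$, and

$$
(r-1)\,d_B\le q_B+1. \tag{9}
$$

In the second case $q_B\ge1$, because $q_B=0$ would give $|B|\le1$. So $(r-1)d_B\le2q_B$ in both cases. Summing over groups proves the bound for $r=2$ and $r=3$.

For $r\ge4$, each old variable has $\dim\{f_k'\}\ge4$. By Lemma 2, a cluster in the second case contains no old variable. Hence (8) holds for every group, and summing gives the bound $\lfloor q/(r-1)\rfloor$.

**Step 2: attain the bound.** Let $L=\min(d,\Lambda_r(q))$.

- For $r=2$, use $\lfloor L/2\rfloor$ copies of Module I, and one copy of Module II if $L$ is odd.
- For $r=3$, use $L$ copies of Module II.
- For $r\ge4$, use $L$ copies of Module III.

Each choice uses $L$ old variables, all of which are lost, and at most $q$ added variables. Complete the model as in Sections 3.2 and 3.3, with fillers of order $r$. For $r\in\{2,3\}$, the added block then has order $r$ as well. ∎

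### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* If $r,r'\le3$, one copy of Module II with fillers of order three gives a model that is not identifiable.

For the converse, the bounds above are symmetric in the two blocks, so we may assume $r\ge4$ and $r'\ge2$. Let $B$ be a nonempty group. Then $\max(4d_B,2q_B)\le\dim V_B$.

If $d_B\ge1$, Lemmas 1 and 2 give $\dim V_B\le d_B+q_B$. This yields $3d_B\le q_B\le d_B$, which is impossible.

If $d_B=0$, then $2|B|\le\dim V_B$. This contradicts Lemma 1, both for a nonempty remainder and for a cluster, which has size at least two.

So there is no nonempty group, and no variable is lost. ∎

*Proof of Corollary 1.* The last case above, applied to either block, shows that every nonempty group has $d_B,q_B\ge1$. Lemma 1 gives $2\max(d_B,q_B)\le d_B+q_B+1$, so $|d_B-q_B|\le1$. Hence $|B|\le3\min(d_B,q_B)$, and summing gives the upper bound.

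If $d\ge2q$, then $q$ copies of Module I lose $3q$ variables. If $q\le d\le2q$, then $d-q$ copies of Module I and $2q-d$ copies of Module II lose all $d+q$ variables. If $d<q$, exchange the roles of old and added variables in the modules. ∎

### A.5 Proof of Theorem 3

*Proof.* The bound is attained by $\min(d,q)$ copies of Module IV, with standard Gaussian fillers in the added block. For the upper bound, it suffices to show that $d_B\le q_B$ for every group $B$.

Suppose that $d_B>q_B$. Lemma 1 gives

$$
2d_B\le\dim V_B\le d_B+q_B+1\le2d_B .
$$

Thus $\dim V_B=2d_B=|B|+1$. Let $O$ be the set of old indices in $B$, and fix any old state $s^*$. The map $f\mapsto(f_k'(s_k^*),f_k''(s_k^*))_{k\in O}$ is onto, and therefore injective on $V_B$.

For $f\in V_B$, restrict the identity $\sum_kf_k(x_k)=\sum_j\hat f_j(y_j)$ to $z=0$. Anchoring gives $\hat f_k'=f_k'$ on the interval of $s_k$, for every $k\in O$.

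For $k\in O$, the analytic function $y_k-s_k$ vanishes on $z=0$. It does not vanish identically, because $s_k$ is lost. We can therefore choose points $x^\nu\to(s^*,0)$ at which $y_k^\nu\ne s_k^\nu$ for all $k\in O$.

Fix a norm on $V_B$. Since $\dim V_B>|B|$, there is a unit vector $f^\nu\in V_B$ with $df^\nu(x^\nu)=0$. Reading this equation in both coordinate systems shows that, for large $\nu$, the function $(f_k^\nu)'$ vanishes at both $s_k^\nu$ and $y_k^\nu$. By Rolle's theorem, $(f_k^\nu)''$ vanishes between them.

Both points tend to $s_k^*$. A subsequential limit $f\ne0$ of the $f^\nu$ thus has $f_k'(s_k^*)=f_k''(s_k^*)=0$ for all $k\in O$. This contradicts injectivity. ∎

### A.6 Proof of Theorem 4

*Proof.* Let the old variables be conditionally Gaussian, with their $2d$ natural parameters driven as in Section 3.3. The old block is autonomous and has variability of order two.

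Give $z_1$ and $z_2$ a common smooth positive conditional density on $\mathbb R$ that is proportional to $p_k(z-3k\mid u)$ on $[3k-1,3k+1]$, for each $k=1,\dots,d$. These intervals are disjoint, so such a density is obtained by gluing log densities with smooth cutoffs and Gaussian tails.

Put $\zeta_k=(s_k,\,z_1-3k,\,z_2-3k)$. The regions $\{|\zeta_k|\le1\}$ are disjoint, and none meets $\{z=0\}$. On the $k$-th region, the joint density depends on $\zeta_k$ only through $|\zeta_k|$ and the sum of its three entries.

Choose a smooth function $\vartheta$ equal to $\pi$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. On the $k$-th region, let $H$ rotate $\zeta_k$ about the axis $(1,1,1)$ through the angle $\vartheta(|\zeta_k|)$, fixing the other coordinates. Elsewhere, let $H$ be the identity.

This $H$ is an anchored smooth diffeomorphism. It preserves volume, and on each region it preserves the norm and the sum of $\zeta_k$. Hence it preserves every $p(\cdot\mid u)$ and is a solution. Where $|\zeta_k|<1/3$, we have

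$$
s_k=\tfrac13\big(-y_k+2(y_{d+1}-3k)+2(y_{d+2}-3k)\big).
$$

So every old variable is lost. ∎
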